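# Synergy per Dimension: A Sharp Threshold for Symile Retrieval with Many Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Symile extends CLIP to many modalities by scoring a tuple with the multilinear inner product of its $D$-dimensional embeddings. It is designed to capture synergy: dependence that appears only when the modalities are seen together. We determine the dimension at which this score can first carry an unbounded amount of synergy. Consider $M$ finite-valued query modalities and a target, where any $M$ of these $M+1$ variables are independent, and retrieve the target among $N$ candidates. Fix $\alpha>0$ and let $M\to\infty$. If $D\le(\frac14-\alpha)\log_2M$, then on every such source, all encoders have accuracy at most $2^D/N+o(1)$. This rate of one bit per dimension is attained by XOR. If $D\le(\frac12-\alpha)\log_2M$, accuracy still vanishes once $\log N$ exceeds a constant times $\log^3M$. At $D=\frac12\log_2M+O(1)$ the limit disappears: for every $N$, some such source is retrieved with accuracy $0.99$. For $D\le(\frac12-\alpha)\log_2M$ we also show that the Symile bound with independent negatives certifies at most $D\log2+4+o(1)\log N$ nats, however large the total correlation is. The results extend to sources with $b$ bits of pointwise lower-order dependence, with $D+b$ in place of $D$.

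## 1 Introduction

Applying CLIP [1] to each pair of modalities misses dependence that no pair exhibits. Saporta et al. [2] illustrate this with three bits related by XOR. They introduce Symile, which replaces the dot product with the multilinear inner product (MIP) and maximizes a lower bound on total correlation. The method is defined for any number of modalities, and its optimal representations are sufficient statistics.

The sufficiency theorem assumes that the MIP can represent the optimal scoring function. Stuart and Wolf [3] later proved universal approximation for a weighted form of the MIP. Neither result says how much higher-order information fits in a given number of dimensions. For pairwise information, dimension imposes no general limit, since points on a circle distinguish arbitrarily many items. The natural solution of XOR, however, spends one coordinate on each bit. Can better encoders, or a more favorable kind of synergy, avoid this cost?

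We show that the answer changes sharply when the number of modalities passes about $4^D$.

**Limits below the threshold.** We bound the retrieval accuracy of every $D$-dimensional MIP on every finite, purely synergistic source. There is no restriction on the encoders, the temperature, the numerical precision or the alphabet sizes. If $M$ exceeds $4^D$ by a polylogarithmic factor, only boundedly many bits can be retrieved. If $M$ exceeds $16^D$ by such a factor, the bound is $D+O(1)$ bits, and XOR attains it. We prove a corresponding bound on the training objective.

**Constructions above the threshold.** With $\frac12\log_2M+O(1)$ dimensions, arbitrarily many bits of pure synergy can be retrieved from a suitable source. This locates the critical dimension to within $O(\log\log M)$. The positive result concerns the best source and does not extend to all sources: when $D\le M/2$, the only group operation that can be retrieved without error is XOR on at most $D$ bits.

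These results describe how Symile scales with the number of modalities. They place no restriction on the three-modality experiments of [2].

## 2 Background and motivation

We first fix the model and then give two examples. Logarithms are natural unless marked, and $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Multilinear scores and zero-shot retrieval

A *source* is a distribution $P$ of finite-valued variables $(x_1,\dots,x_M,y)$, where $M\ge2$. The $x_m$ are the *queries* and $y$ is the *target*. Their marginals $\mu_m$ and $\mu_y$ have full support, and $Q$ is the product of these marginals. A subscript $-m$ means that $x_m$ is omitted.

The source is *purely synergistic* if any $M$ of its $M+1$ variables are independent. More generally, it has *leak at most* $b\ge0$ if
$$P_{-m}\le 2^b\,Q_{-m}\quad\text{pointwise, for every } m\le M .$$
A purely synergistic source has leak $0$, and its total correlation $D_{\mathrm{KL}}(P\|Q)$ can be arbitrarily large.

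A *$D$-dimensional score* is a function
$$g(x,y)=\langle u_1(x_1),\dots,u_M(x_M),v(y)\rangle=\sum_{d=1}^D v_d(y)\prod_{m=1}^M u_{m,d}(x_m),$$
where the encoders $u_m$ and $v$ are arbitrary maps into $\mathbb R^D$. A temperature or a learned weight vector can be absorbed into $v$.

For retrieval, draw $(x,y)\sim P$ and $N-1$ independent negatives $y'_j\sim\mu_y$. Ties count as errors:
$$\mathrm{Acc}_N(g)=\Pr\big[g(x,y)>g(x,y'_j)\text{ for all }j\big].$$

### 2.2 Two simple sources

**A pairwise source.** Let $y=x_1$ be uniform on $q$ values. Embed these values as distinct points of the unit circle, and embed every other query as $(1,1)$. Then $\mathrm{Acc}_N\ge1-N/q$. Two dimensions carry arbitrarily many bits, for every $M$.

**A synergistic source.** Let the $x_m$ be independent and uniform on $\{\pm1\}^D$, with coordinatewise product $\sigma$. Let $y=(\sigma,\omega)$, where $\omega$ is an independent uniform element of $\{1,\dots,L\}$ that only serves to break ties. Take $u_m(x_m)=x_m$ and $v(y)=(1+h\omega)\sigma$ for small $h>0$. The winner is the candidate with the correct $\sigma$ and the largest $\omega$. As $L\to\infty$,
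$$\mathrm{Acc}_N\to\frac{2^D}{N}\Big(1-(1-2^{-D})^N\Big).\tag{1}$$
Here $D$ dimensions carry $D$ bits.

## 3 The synergy that a multilinear score can carry

### 3.1 A sharp threshold for retrieval

Write
$$\varepsilon_\star=(\log M)^6\Big(\frac{4^{D+b}}{M}\Big)^{1/4}.$$

**Theorem 3.1 (Below the Threshold).** *For every source with leak at most $b$, every $D$-dimensional score $g$ and every $N$,*
$$\mathrm{Acc}_N(g)\le\frac{2^{D+b}}{N}+C(\log M)^4\Big(\frac{16^{D+b}}{M}\Big)^{1/6}\tag{2}$$
*and*
$$\mathrm{Acc}_N(g)\le\frac{\exp(C\log^3M)}{N}+C\varepsilon_\star .\tag{3}$$

The proof is in Appendices A–D. By (1), the first term of (2) has the optimal constant when $b=0$ and $N/2^D$ is large. The next theorem shows that the base $4$ in (3) is also optimal.

**Theorem 3.2 (Above the Threshold).** *Let $0<\varepsilon<1$, $D\ge2$ and $b\ge0$ satisfy*
$$D+b\ge\tfrac12\log_2M+2\log_2(1/\varepsilon)+6 .$$
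*For every $N$ there are a source with leak at most $b$ and a $D$-dimensional score with $\mathrm{Acc}_N\ge1-\varepsilon$. If $b=0$, the source is purely synergistic.*

The construction is in Appendix F. Its alphabets and numerical precision grow with $N$. Requiring unit-norm embeddings costs one more coordinate.

**Corollary 3.3 (Critical Dimension).** *Let $D_c(M)$ be the least $D$ such that, for every $N$, some $D$-dimensional score has $\mathrm{Acc}_N\ge\frac12$ on some purely synergistic source with $M$ queries. Then*
$$\tfrac12\log_2M-12\log_2\log M-C\;\le\;D_c(M)\;\le\;\lceil\tfrac12\log_2M\rceil+8 .$$

For the lower bound, let $N\to\infty$ in (3). For the upper bound, take $\varepsilon=\frac12$ in Theorem 3.2. Any other accuracy level in $(0,1)$ changes only the additive constants.

**Interactions of lower order.** Suppose that deleting any $r\le M/2$ queries leaves independent variables. Group the queries into $\lfloor M/r\rfloor$ blocks of size at least $r$, and embed each block by the product of its embeddings. The grouped source has leak $0$, so Theorem 3.1 holds with $\lfloor M/r\rfloor$ in place of $M$.

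### 3.2 The Symile objective

Take $y$ as the anchor, and draw negatives $x^1,\dots,x^{N-1}$ independently from $\mu_1\otimes\dots\otimes\mu_M$. The lower bound on total correlation derived in [2] is
$$J_N(g)=\log N+\mathbb E\log\frac{e^{g(x,y)}}{e^{g(x,y)}+\sum_{j}e^{g(x^j,y)}} .$$

**Theorem 3.4 (Certified Total Correlation).** *For every source with leak at most $b$, every $D$-dimensional score $g$ and every $N$,*
$$J_N(g)\le(D+b)\log2+4+C\varepsilon_\star\log N .$$

The proof is in Appendix E. For a purely synergistic source any modality can play the role of $y$, so the bound also holds for the average over anchors. We do not locate the threshold for the objective exactly. Appendix F shows that $D=O(\log^2M)$ suffices to bring $J_N$ arbitrarily close to $\log N$ on some purely synergistic source.

### 3.3 Where the threshold comes from

This subsection is informal. Each coordinate of $u_1\odot\dots\odot u_M$ has a sign and a magnitude. Signs multiply, so one modality can control all $D$ of them. Log-magnitudes add, so they form a random walk, and a typical modality moves that walk by a fraction $M^{-1/2}$ of its spread.

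Under pure synergy, the target is independent of all queries but one. The remaining query must therefore steer the product into the region where the target wins, starting from an unrelated point. For large $N$ this region is thin. The query has $2^D$ sign patterns to choose from, and each brings the region within reach with probability about $M^{-1/2}$. Retrieval becomes possible when $2^D\approx\sqrt M$.

The difficulty is that the remaining query depends on everything else. It can select the rare values at which a comparison of scores changes sign, so a bound on average sensitivity is not enough. Lemma C.1 shows that, with high probability, the sign is constant over all typical values of that query simultaneously.

### 3.4 Group tasks

For algebraic tasks, the cost of one dimension per bit persists far above the threshold if no errors are allowed.

**Proposition 3.5 (Exact Retrieval of Group Products).** *Let $G$ be a finite group and let $M\ge2D$. There is a $D$-dimensional score such that $g(x,\cdot)$ is uniquely maximized at $x_1\cdots x_M$ for every $x\in G^M$ if and only if $G\cong\mathbb Z_2^n$ for some $n\le D$.*

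The proof is in Appendix G.

## 4 Related work

**Expressivity of contrastive scores.** The closest results are the sufficiency theorem of Saporta et al. [2] and the universal approximation theorem of Stuart and Wolf [3]. Our bounds apply to the scores in both papers. Rheude et al. [4] observe that the MIP is fragile when one modality is misaligned. Weller et al. [5] and Bangachev et al. [6] study the dimension of two-tower retrieval through sign rank and margins. Such arguments cannot give our bounds by merging the queries into one tower, because a target that is a function of the merged query is retrievable in two dimensions.

**Sensitivity of threshold functions.** Gotsman and Linial [7] conjectured that a degree-$k$ polynomial threshold function of $M$ bits has average sensitivity $O(k\sqrt M)$. Kane [8] obtained the exponent $\frac12$, and a recent preprint [9] proves the bound $8k\sqrt M$. Positive embeddings give thresholds of exponential sums instead, a class studied by Hansen and Podolskii [10]. Three terms already express an intersection of two halfspaces, which can require degree $\Omega(M)$ [11], so bounds in terms of degree do not apply. Fox, Kwan and Spink [12] prove related anticoncentration bounds for definable sets of fixed complexity. Our threshold requires constants that are subexponential in $D$.

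**Tools.** Lemma B.1 is a discrete analogue, for real exponents, of Nazarov's estimate for logarithmic derivatives of exponential polynomials [13]. Lemma A.2 is a quantitative recurrence argument in the spirit of Furstenberg [14]. We also use barycentric spanners [15], Rademacher averages [16, 17] and the $\varepsilon$-net argument [18]. The elimination of terms by positive weights in Appendix G is related to arguments about sign representations of parity [19].

## 5 Conclusion

The critical dimension for retrieving unbounded pure synergy with the MIP is $\frac12\log_2M$, up to $O(\log\log M)$. Below it, only boundedly many bits can be retrieved from any such source. When the dimension is fixed and the number of modalities grows, the limit is $D+O(1)$ bits, so XOR is essentially the most favorable source.

**Future work.** (1) For $D$ between $\frac14\log_2M$ and the threshold, we show only that the number of retrievable bits lies between $D-O(1)$ and $O(\log^3M)$. (2) The threshold for the objective is located only between about $\frac12\log_2M$ and $O(\log^2M)$. (3) Our constructions show that good encoders exist, and do not show that gradient descent finds them.

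## References

[1] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[2] A. Saporta, A. Puli, M. Goldstein, R. Ranganath. Contrasting with Symile: Simple model-agnostic representation learning for unlimited modalities. NeurIPS, 2024.

[3] A. Stuart, F. Wolf. Expressivity in multimodal contrastive learning. arXiv:2608.17203.

[4] T. Rheude, S. Hegselmann, R. Eils, B. Wild. Hidden in the multiplicative interaction: Uncovering fragility in multimodal contrastive learning. arXiv:2604.05834.

[5] O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.

[6] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

[7] C. Gotsman, N. Linial. Spectral properties of threshold functions. Combinatorica, 1994.

[8] D. Kane. The correct exponent for the Gotsman–Linial conjecture. Computational Complexity, 2014.

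[9] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, 2026.

[10] K. A. Hansen, V. Podolskii. Polynomial threshold functions and Boolean threshold circuits. Information and Computation, 2015.

[11] A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. Combinatorica, 2013.

[12] J. Fox, M. Kwan, H. Spink. Geometric and o-minimal Littlewood–Offord problems. Annals of Probability, 2023.

[13] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. Algebra i Analiz, 1993.

[14] H. Furstenberg. A note on Borel's density theorem. Proceedings of the AMS, 1976.

[15] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. Journal of Computer and System Sciences, 2008.

[16] P. Massart. Some applications of concentration inequalities to statistics. Annales de la Faculté des Sciences de Toulouse, 2000.

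[17] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and Its Applications, 1971.

[18] D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete & Computational Geometry, 1987.

[19] S. Basu, N. Bhatnagar, P. Gopalan, R. Lipton. Polynomials that sign represent parity and Descartes' rule of signs. Computational Complexity, 2008.

## Appendix A. Near-invariance of the product embedding

Products, quotients, exponentials and logarithms of vectors are taken coordinatewise. Signs take values in $\{-,0,+\}$. In Appendices A–E we assume $D\le M$, since the theorems are trivial otherwise.

We also assume that no query embedding has a zero coordinate. This loses nothing: a small perturbation preserves the finitely many strict inequalities between scores, so it cannot decrease $\mathrm{Acc}_N$, and $J_N$ is continuous in the embeddings.

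We use three standard facts.

- **(F1)** Any $h$ linear functionals on $\mathbb R^D$ realize at most $(2h+1)^D$ sign patterns.
- **(F2)** For a finite set $\mathcal A\subset[0,1]^n$ and independent uniform signs $\xi_i$, we have $\mathbb E\max_{a\in\mathcal A}\sum_i\xi_ia_i\le\sqrt{2n\log|\mathcal A|}$ [16]. By symmetrization, if a family of sets cuts out at most $\Gamma$ subsets of any $n$ points, then for $n$ i.i.d. samples the expected supremum of empirical frequency minus probability is at most $2\sqrt{2\log\Gamma/n}$.
- **(F3)** A real exponential sum $f(t)=\sum_{d\le D}c_de^{t\delta_d}$ vanishes identically or has at most $D-1$ real zeros (Descartes' rule). Hence $\operatorname{sgn}f(j)\ne\operatorname{sgn}f(j+1)$ for at most $2D$ integers $j$.

A *test* is a function $\Psi:\mathbb R^D\to[0,1]$ that depends only on the signs of at most $2DM$ linear functionals. For a finitely supported random vector $W$ and $\delta\in\mathbb R^D$, define
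$$\|\delta\|_W=\max_{\Psi\text{ a test}}\big|\mathbb E\Psi(W)-\mathbb E\Psi(e^\delta W)\big| .$$
Composing a test with an invertible diagonal map gives a test. Therefore $\|\delta+\delta'\|_W\le\|\delta\|_W+\|\delta'\|_W$. For the same reason, $\|\cdot\|_{aW}=\|\cdot\|_W$ for every fixed vector $a$ without zero coordinates.

Let $W_m=\prod_{l\ne m}u_l(x_l)$. The quantity $\|\cdot\|_{W_m}$ always refers to the law of $W_m$ under $Q$.

**Lemma A.1 (A Modality with Small Increments).** *There are an index $m$ and, for each orthant $c$ met by $u_m$, a base point $a_c$ with $u_m(a_c)\in c$, with the following property. Put $\delta(a)=\log\big(u_m(a)/u_m(a_c)\big)$ whenever $u_m(a)\in c$. Then*
$$\mathbb E_{a\sim\mu_m}\|\delta(a)\|_{W_m}\le C\sqrt{D\log M/M}.$$

*Proof.* Independently for each $m$, draw $a_m\sim\mu_m$. Then draw $a'_m$ from $\mu_m$ conditioned on $u_m(a'_m)$ lying in the orthant of $u_m(a_m)$. Both have marginal $\mu_m$. Put $\delta_m=\log(u_m(a'_m)/u_m(a_m))$.

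As a function of $(m,a_m,a'_m)$ only, choose a test $\Psi_m$ with
$$\mathbb E_{W_m}\Psi_m\big(W_mu_m(a_m)\big)-\mathbb E_{W_m}\Psi_m\big(W_mu_m(a'_m)\big)=\|\delta_m\|_{W_m}.$$
Let $\xi_m$ be independent uniform signs. Set $x_m=a_m$ if $\xi_m=1$, and $x_m=a'_m$ otherwise. Let $U=\prod_mu_m(x_m)$. The $x_m$ are independent with laws $\mu_m$, and $W_m$ is independent of $(a_m,a'_m,\xi_m)$. Thus
$$\mathbb E\,\xi_m\Psi_m(U)=\tfrac12\,\mathbb E\|\delta_m\|_{W_m}.$$

Now condition on all the pairs $(a_m,a'_m)$. The tests are then fixed and involve at most $2DM^2$ functionals in total. By (F1), the vector $(\Psi_m(w))_{m\le M}$ takes at most $(4DM^2+1)^D$ values as $w$ ranges over $\mathbb R^D$. By (F2),
$$\tfrac12\sum_m\mathbb E\|\delta_m\|_{W_m}\le\mathbb E\max_w\sum_m\xi_m\Psi_m(w)\le\sqrt{2MD\log(4DM^2+1)} .$$
Choose the $m$ with the smallest summand. In each orthant, let $a_c$ be the value of $a_m$ that minimizes $\mathbb E[\,\|\delta_m\|_{W_m}\mid a_m]$. ∎

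**Lemma A.2 (Rarely Visited Sets Are Unlikely).** *Let $A\subset\mathbb R^D$ be determined by the signs of at most $2D$ linear functionals. Suppose that, for every $w$, at most $V$ integers $j$ satisfy $e^{j\delta}w\in A$, where $V\geq 1$. Then*
$$\Pr[W\in A]\le V\big(\|\delta\|_W+1/M\big).$$

*Proof.* The function $\Psi(w)=\frac1V\sum_{j=0}^{M-1}(1-j/M)\,\mathbf 1_A(e^{j\delta}w)$ is a test, and
$$V\big(\Psi(w)-\Psi(e^\delta w)\big)=\mathbf 1_A(w)-\frac1M\sum_{j=1}^M\mathbf 1_A(e^{j\delta}w)\ge\mathbf 1_A(w)-\frac VM .$$
Take expectations. ∎

In particular, (F3) shows that every linear functional $\ell$ satisfies
$$\Pr\big[\operatorname{sgn}\ell(W)\ne\operatorname{sgn}\ell(e^\delta W)\big]\le2D\big(\|\delta\|_W+1/M\big).\tag{4}$$

## Appendix B. Exponential sums along a line

At almost every integer, an exponential sum grows at nearly the rate of one of its terms. This holds however much the terms cancel.

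**Lemma B.1 (Dominant Rate).** *Let $f(j)=\sum_{d\le D}c_de^{j\delta_d}$ with real $c_d,\delta_d$, and let $0<\eta\le1$. Say that an integer $j$ has label $d$ if $f(j+1)=e^{\delta_d+\theta}f(j)$ for some $|\theta|\le\eta$. At most $CD^4/\eta$ integers have no label.*

*Proof.* If $f\equiv0$, every integer has every label, so assume $f\not\equiv0$. The integer $j$ has label $d$ exactly when the two numbers $f(j+1)-e^{\delta_d\pm\eta}f(j)$ have nonpositive product.

Apply (F3) to these $2D$ sequences and to $f$. This splits $\mathbb Z$ into at most $CD^2$ intervals on which all their signs are constant. Put $p=\lceil\log(2D)/\eta\rceil$. It suffices to show that an unlabelled interval $I$ has at most $2Dp$ points.

Suppose instead that $[j_0-Dp,\,j_0+Dp]\subset I$. Since $f$ has fewer than $D$ zeros, its sign on $I$ is nonzero, and we may assume that it is positive. Each index $d$ is then of one of two kinds:

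- *low*, if $f(j+1)>e^{\delta_d+\eta}f(j)$ throughout $I$;
- *high*, if $f(j+1)<e^{\delta_d-\eta}f(j)$ throughout $I$.

Define operators on sequences by
$$(S_df)(j)=\begin{cases}e^{p\delta_d}f(j-p),&d\text{ low},\\ e^{-p\delta_d}f(j+p),&d\text{ high}.\end{cases}$$
These operators commute, and $S_d$ fixes the sequence $e^{j\delta_d}$. Hence $\prod_d(1-S_d)f=0$.

Whenever $j$ and the shifted index both lie in $I$, we have $0<(S_df)(j)\le e^{-p\eta}f(j)\le f(j)/(2D)$. Iterating gives
$$0<\Big(\prod_{d\in E}S_df\Big)(j_0)\le(2D)^{-|E|}f(j_0)\qquad\text{for all }E\subset\{1,\dots,D\}.$$
Expanding $\prod_d(1-S_d)f=0$ at $j_0$ now yields
$$f(j_0)\le\Big[\big(1+\tfrac1{2D}\big)^D-1\Big]f(j_0)\le(\sqrt e-1)f(j_0),$$
which is a contradiction. ∎

## Appendix C. Simultaneous stability of signs

**Lemma C.1 (Sign Stability).** *Let $\kappa\ge1/M$, and let $K\subset\mathbb R^D$ be finite with $\|\delta\|_W\le\kappa$ for all $\delta\in K$. There are sets $\mathrm{Bad}(\lambda)\subset\mathbb R^D$, one for each $\lambda\in\mathbb R^D$, such that:*

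1. *If $w\notin\mathrm{Bad}(\lambda)$, then $\operatorname{sgn}\langle\lambda,w,e^\delta\rangle$ is the same for all $\delta\in K$.*
2. *Whether $w\in\mathrm{Bad}(\lambda)$ is determined by the signs of $\langle\lambda,w,a\rangle$, where $a$ ranges over a fixed list of at most $2D^3$ vectors.*
3. *$\Pr[W\in\mathrm{Bad}(\lambda)]\le CD^{11}\kappa$.*

*Proof.* **Step 1: the sets.** For each $d$, consider the vectors $z_d(\delta)=e^{-\delta_d}e^\delta-\mathbf 1$ for $\delta\in K$. Choose among them a basis of their span with maximal volume. By Cramer's rule, every $z_d(\delta)$ is a combination of these at most $D$ vectors with coefficients in $[-1,1]$. Let $\delta^1,\dots,\delta^r$, with $r\le D^2$, be all the elements of $K$ chosen for some $d$.

Write $\varphi(t)=\langle\lambda,w,e^t\rangle$. Call $w$ *good* if there is a single index $d$ such that
$$\varphi(\delta^i)=e^{\delta^i_d+\theta_i}\varphi(0)\ \text{ for some }|\theta_i|\le\frac1{4D},\qquad\text{for every }i\le r.\tag{5}$$
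Let $\mathrm{Bad}(\lambda)$ be the set of $w$ that are not good. For each pair $(d,i)$, condition (5) is determined by two signs, as in Lemma B.1. This proves part 2.

If (5) holds, then $|\langle\lambda,w,z_d(\delta^i)\rangle|=|e^{\theta_i}-1|\,|\varphi(0)|\le|\varphi(0)|/(3D)$. Hence, for every $\delta\in K$,
$$\big|e^{-\delta_d}\varphi(\delta)-\varphi(0)\big|=\big|\langle\lambda,w,z_d(\delta)\rangle\big|\le|\varphi(0)|/3 .$$
This proves part 1, including the case $\varphi(0)=0$.

**Step 2: unlikely failures.** Put $L=2D^3$ and $\eta=1/(24DL)$. Define the label set
$$\Lambda(t,\delta)=\big\{d:\ \varphi(t+\delta)=e^{\delta_d+\theta}\varphi(t)\text{ for some }|\theta|\le\eta\big\}.$$
It is determined by the signs at $e^tw$ of $2D$ linear functionals that do not depend on $t$.

For $n\in\{0,\dots,2D-1\}^r$, let $\Delta=\sum_in_i\delta^i$. Fix a path from $0$ to $\Delta$ with $n_i$ steps equal to $\delta^i$ for each $i$. The path has at most $L$ steps, and each of its vertices $t$ satisfies $\|t\|_W\le L\kappa$. Let $F_n$ be the set of $w$ for which at least one of the following holds:

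- (a) One of $\Lambda(0,\delta^1),\dots,\Lambda(0,\delta^r),\Lambda(0,\Delta)$ is empty.
- (b) Some step of the path, from $t$ to $t+\delta^i$, has $\Lambda(t,\delta^i)\ne\Lambda(0,\delta^i)$.

By Lemmas B.1 and A.2, event (a) has probability at most $(CD^4/\eta)(2r\kappa+2L\kappa)\le CD^{11}\kappa$. By (4), applied to $2D$ functionals at each of at most $L$ steps, event (b) has probability at most $L\cdot2D\cdot4DL\kappa\le CD^8\kappa$. Thus $\Pr[W\in F_n]\le CD^{11}\kappa$ for every $n$.

**Step 3: a common label.** We claim that each bad $w$ lies in $F_n$ for at least half of all $n$. Part 3 then follows by averaging over $n$.

The claim is clear if some $\Lambda(0,\delta^i)$ is empty, so assume that none is. If $\varphi(0)=0$, then every $\varphi(\delta^i)$ vanishes and $w$ is good. Hence $\varphi(0)\ne0$, and $\beta_i=\log(\varphi(\delta^i)/\varphi(0))$ is a real number.

Suppose $w\notin F_n$. Each step in direction $\delta^i$ shares a label with the step from $0$ to $\delta^i$. It therefore multiplies $\varphi$ by $e^{\beta_i+\theta}$ with $|\theta|\le2\eta$. Choosing $d\in\Lambda(0,\Delta)$ and comparing the two expressions for $\varphi(\Delta)/\varphi(0)$ gives
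$$\Big|\sum_in_i(\beta_i-\delta^i_d)\Big|\le3L\eta .\tag{6}$$
Since $w$ is bad, for each $d$ there is an $i$ with $|\beta_i-\delta^i_d|>1/(4D)=6L\eta$. Once the other coordinates of $n$ are fixed, at most one value of $n_i$ satisfies (6). So (6) holds for at most a fraction $1/(2D)$ of all $n$. A union bound over $d$ proves the claim. ∎

## Appendix D. Retrieval below the threshold

In the setting of Lemma C.1, put $s=C_0D^{11}\kappa$, where the absolute constant $C_0$ is sufficiently large. Then $s$ bounds the probability in part 3, and $s\ge C_0D^{11}/M$.

**Lemma D.1 (Few Reachable Winners).** *Given $v_1,\dots,v_N\in\mathbb R^D$, let $H_i$ be the set of $w$ for which some $\delta\in K$ satisfies $\langle v_i,w,e^\delta\rangle>\langle v_j,w,e^\delta\rangle$ for all $j\ne i$. Then*
$$\sum_{i=1}^N\Pr[W\in H_i]\le\min\big\{1+N\sqrt s,\ \ 4Ns+\exp(CD\log^2M)\big\}.$$

*Proof.* By Lemma C.1(1),
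$$H_i\cap H_j\subset\mathrm{Bad}(v_i-v_j)\qquad\text{for }i\ne j.\tag{7}$$
Let $Z$ be the number of indices $i$ with $W\in H_i$. Then $(\mathbb EZ)(\mathbb EZ-1)\le\mathbb E[Z(Z-1)]\le N^2s$. This gives the first bound.

For the second, call $i$ *heavy* if $\Pr[W\in H_i]>4s$. It suffices to show that at most $\exp(CD\log^2M)$ indices are heavy.

Draw $n=M^4$ independent copies $w_1,\dots,w_n$ of $W$. Let $\mathcal F$ be the family of sets $\{k:w_k\in\mathrm{Bad}(\lambda)\}$ for $\lambda\in\mathbb R^D$. By Lemma C.1(2) and (F1), applied in the variable $\lambda$,
$$|\mathcal F|\le(4nD^3+1)^D\le M^{CD}.$$
By (F2), the expected largest excess of the frequency of a bad set over its probability is at most $C\sqrt{D\log M}/M^2\le s/4$. So with probability at least $\frac34$, every member of $\mathcal F$ has at most $2sn$ elements.

By Chebyshev's inequality, a given heavy $H_i$ contains at least $3sn$ sample points with probability at least $\frac34$. We can therefore fix a sample for which the bound on $\mathcal F$ holds and at least half of the heavy $H_i$ contain at least $3sn$ sample points.

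For each such $i$, draw $\ell=\lceil C'D\log M\rceil$ indices independently and uniformly from $\{k:w_k\in H_i\}$. They all lie in a given member of $\mathcal F$ with probability at most $(2/3)^\ell$. This is less than $1/|\mathcal F|$ when the constant $C'$ is large. Hence $H_i$ contains an $\ell$-tuple of sample points that is contained in no bad set. By (7), two different indices $i$ cannot have the same tuple. The number of heavy indices is therefore at most $2n^\ell\le\exp(CD\log^2M)$. ∎

**Proof of Theorem 3.1.** Put $B=2^{D+b}$. Both bounds are trivial unless $B^2\le M$, so assume this. Then $D\le C\log M$.

Take $m$, $a_c$ and $\delta(\cdot)$ from Lemma A.1. The bound in that lemma is at most $\gamma=C_1\log M/\sqrt M$, where we choose $C_1$ so that $\gamma\ge1/M$. For $\kappa\ge\gamma$, let
$$X_c=\{a:\ u_m(a)\in c,\ \|\delta(a)\|_{W_m}\le\kappa\},\qquad K_c=\delta(X_c).$$
By Markov's inequality, $x_m$ lies outside $\bigcup_cX_c$ with probability at most $\gamma/\kappa$. For each $c$, Lemmas C.1 and D.1 apply to $W=W_mu_m(a_c)$ and $K=K_c$. They do so with $s\le R\kappa$, where $R=C(\log M)^{11}$.

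Place the true target at a uniformly random position $I$ among the $N$ candidates. Let $H_{c,i}$ be the sets of Lemma D.1 for the candidates' embeddings. If retrieval succeeds and $x_m\in X_c$, then
$$W_mu_m(a_c)\in H_{c,I}.$$
This last event does not involve $x_m$. Its probability is therefore at most $2^b$ times its probability when $(x_{-m},y)\sim Q_{-m}$. Under that law, the candidate list, the position $I$ and $W_m$ are independent. Apply Lemma D.1 to each candidate list, and sum over the at most $2^D$ orthants:
$$\mathrm{Acc}_N\le\frac\gamma\kappa+B\min\Big\{\frac1N+\sqrt{R\kappa},\ \ 4R\kappa+\frac{\exp(C\log^3M)}N\Big\}.$$
This inequality is trivial for $\kappa<\gamma$, so it holds for every $\kappa>0$.

Note that $R\gamma\le C(\log M)^{12}/\sqrt M$. Taking $\kappa=(\gamma^2/(B^2R))^{1/3}$ in the first bound gives $B/N+2(B^2R\gamma)^{1/3}$, which proves (2). Taking $\kappa=(\gamma/(BR))^{1/2}$ in the second gives
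$$5(BR\gamma)^{1/2}+B\exp(C\log^3M)/N.$$
Since $(BR\gamma)^{1/2}\le C\varepsilon_\star$ and $B\le\sqrt M$, this proves (3). ∎

## Appendix E. The objective below the threshold

**Proof of Theorem 3.4.** Since $J_N\le\log N$, we may again assume $B^2\le M$, where $B=2^{D+b}$. Let $\pi(x,y)$ be the probability that a negative $x'$ has $g(x',y)\ge g(x,y)$.

Given $(x,y)$, the softmax weight of the positive is at most $1/(1+Z)$, where $Z\sim\mathrm{Bin}(N-1,\pi)$. Since $\mathbb E[1/(1+Z)]\le\min\{1,1/(N\pi)\}$, Jensen's inequality gives
$$J_N\le\mathbb E_P\min\{\log N,\ \log(1/\pi)\}.\tag{8}$$

Fix $\zeta>0$. The event $E=\{\pi\le\zeta\}$ satisfies $Q(E)\le\zeta$, and it has the form $\{g(x,y)-t(y)>0\}$ for some function $t$. Append a coordinate equal to $1$ to every query embedding, and put $\lambda(y)=(v(y),-t(y))$. The dimension is now $D+1$, but each query encoder still meets at most $2^D$ orthants.

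Define $m,a_c,X_c,\gamma,R$ for these embeddings as in Appendix D, and put $\kappa=(\gamma/(BR))^{1/2}$. If $\kappa<\gamma$, then $C\varepsilon_\star\ge1$ and there is nothing to prove. So assume $\kappa\ge\gamma$.

Fix $\tau>0$, and discard the orthants with $\mu_m(X_c)<\tau$. The query $x_m$ lies outside the remaining sets $X_c$ with probability at most $\gamma/\kappa+2^D\tau$. For each remaining $c$, let $E_c$ be the set of $(x_{-m},y)$ such that $E$ holds for every $x_m\in X_c$. The sets $X_c$ are disjoint, so
$$\tau\sum_cQ_{-m}(E_c)\le Q(E)\le\zeta.$$

Suppose that $E$ holds and $x_m\in X_c$. By Lemma C.1, applied to $K_c$, either $E_c$ holds or $W_mu_m(a_c)\in\mathrm{Bad}(\lambda(y))$. Neither event involves $x_m$, and $y$ is independent of $W_m$ under $Q$. Therefore
$$P(E)\le\frac\gamma\kappa+2^D\tau+2^b\Big(\frac\zeta\tau+2^DR\kappa\Big).$$
Taking $\tau=\sqrt{2^{b-D}\zeta}$ gives $P[\pi\le\zeta]\le C\varepsilon_\star+2\sqrt{B\zeta}$. By (8),
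$$J_N\le\log B+\int_0^{\log N}P\big[\pi\le e^{-u}/B\big]\,du\le\log B+C\varepsilon_\star\log N+\int_0^\infty2e^{-u/2}\,du .$$
The last integral equals $4$. ∎

## Appendix F. Constructions above the threshold

For $\sigma\in\{\pm1\}^k$, let $\mathrm{dec}(\sigma)=\sum_{i=1}^k2^{i-2}(1-\sigma_i)$. This is a bijection onto $\{0,\dots,2^k-1\}$.

**Proof of Theorem 3.2.** Put $k=D-2$ and $a=\max\{0,\lfloor b-\log_2(2/\varepsilon)\rfloor\}$. The hypothesis gives
$$2^{k+a}\ge4\sqrt M/\varepsilon .$$
Choose an odd integer $q\ge6N/\varepsilon$.

**The source.** Let the queries $x_m=(c_m,\theta_m)$ be independent and uniform on
$$\{\pm1\}^k\times\{-\tfrac{q-1}2,\dots,\tfrac{q-1}2\}.$$
Put
$$\sigma=\prod_mc_m,\qquad t=q\,\mathrm{dec}(\sigma)+\sum_m\theta_m .$$
The variable $q\,\mathrm{dec}(\sigma)+\theta_1$ is uniform on an interval $I_0$ of $q2^k$ integers. Let $I\supset I_0$ be an interval of $T=q2^{k+a}$ integers whose two margins around $I_0$ differ by at most one. With probability $1-\varepsilon/2$, let $y$ be the element of $I$ congruent to $t$ modulo $T$. Otherwise, let $y$ be uniform on $I$.

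Given $x_{-m}$, the integer $t$ is uniform on a translate of $I_0$. Hence
$$\Pr[y\mid x_{-m}]\le2^a/T\le1/q.$$
If $a=0$, then $y$ is uniform on $I$ given $x_{-m}$, and the source is purely synergistic. If $a\ge1$, then $\mu_y\ge\varepsilon/(2T)$ shows that the leak is at most $a+\log_2(2/\varepsilon)\le b$.

**The score.** For $h>0$, let
$$t_h=q\,\mathrm{dec}(\sigma)+\frac1h\Big(\prod_me^{h\theta_m}-1\Big),\qquad g(x,y)=2y\,t_h-y^2 .$$
This score has one product term for each $\sigma_i$, one for $\prod_me^{h\theta_m}$, and one that depends on $y$ alone. Its dimension is $k+2=D$.

As $h\to0$, the score tends to $t^2-(y-t)^2$. The alphabets are finite, so for small $h$ it is uniquely maximized at $y=t$ whenever $t\in I$.

**The error.** Let $S=\sum_{m\ge2}\theta_m$. It is independent of $q\,\mathrm{dec}(\sigma)+\theta_1$, and $\mathbb E|S|\le q\sqrt{M/12}$. If $a=0$, then $\Pr[t\notin I\mid S]\le|S|/T$. If $a\ge1$, then $t\notin I$ requires $|S|>T/4$. In both cases,
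$$\Pr[t\notin I]\le\frac{4\,\mathbb E|S|}T\le\frac{4\sqrt{M/12}}{2^{k+a}}\le\frac\varepsilon3 .$$
Some negative equals $y$ with probability at most $N/q\le\varepsilon/6$. The total error is at most $\varepsilon/2+\varepsilon/3+\varepsilon/6=\varepsilon$. ∎

**Unit-norm embeddings.** Normalizing the query embeddings multiplies the scores of all candidates by the same positive number. For the target, scale $v$ by a constant so that it lies in the unit ball. Then complete it to a unit vector in one extra coordinate, on which the query embeddings vanish.

**Saturating the objective.** Let $k=\lceil\log_2M\rceil$. Take the queries $(c_m,\theta_m)$ independent and uniform on $\{\pm1\}^k\times\{0,\dots,q-1\}$, and let $\sigma=\prod_mc_m$. Write $\sum_m\theta_m=qj+\rho$ with $0\le\rho<q$, and set
$$y=(y_1,y_2)=\big(\sigma\cdot\mathrm{dec}^{-1}(j),\ \rho\big).$$
Given $x_{-m}$, the variable $\theta_m$ makes $y_2$ uniform, and $c_m$ makes $y_1$ uniform independently of $y_2$. So the source is purely synergistic.

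The integer
$$r(x,y)=\sum_m\theta_m-y_2-q\,\mathrm{dec}(\sigma y_1)$$
vanishes exactly when $y$ is the target of $x$. As above, $r$ is a limit of $(k+2)$-dimensional scores. Hence $-\beta r^2$ is a limit of $\binom{k+3}2$-dimensional scores. Letting $\beta\to\infty$ shows that the supremum of $J_N$ in this dimension is at least
$$\log N-\mathbb E\log\big(1+\mathrm{Bin}(N-1,\,2^{-k}/q)\big)\ge\log N-N/q .$$
Since $q$ is arbitrary, this proves the claim in Section 3.2.

## Appendix G. Group products

**Proof of Proposition 3.5.** For $G=\{\pm1\}^n$ with $n\le D$, use the identity embeddings padded with zeros.

Conversely, suppose that a score retrieves every product. After a small perturbation, no embedding has a zero coordinate. For a homomorphism $\chi:G\to\{\pm1\}$, write $e_\chi=\sum_{z\in G}\chi(z)[z]$ in the group algebra $\mathbb R[G]$. The real multiples of $e_\chi$ form a two-sided ideal.

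For $d\le D$, put $A_d(a,a')=u_{2d-1,d}(a)\,u_{2d,d}(a')$. We claim that there are nonnegative weights $\omega_d$ on $G^2$, not all zero, and a homomorphism $\chi_d$ such that
$$\sum_{a,a'}\omega_d(a,a')A_d(a,a')\,[aa']\in\mathbb R\,e_{\chi_d}.\tag{9}$$
There are two cases.

- Suppose that two pairs with the same product give opposite signs of $A_d$. Weight these two pairs so that the sum vanishes, and take $\chi_d$ trivial.
- Otherwise, $\operatorname{sgn}A_d(a,a')=\varsigma(aa')$ for some function $\varsigma$. The product form of $A_d$ gives $\varsigma(aa')\varsigma(1)=\varsigma(a)\varsigma(a')$, so $\chi_d=\varsigma(1)\varsigma$ is a homomorphism. Take $\omega_d=1/|A_d|$.

Weight a query tuple by $\omega(x)=\prod_d\omega_d(x_{2d-1},x_{2d})$, with the remaining queries fixed at the identity. Let $y(x)=x_1\cdots x_M$ and $U_d(x)=\prod_mu_{m,d}(x_m)$. For each $d$, the element
$$\sum_x\omega(x)U_d(x)\,[y(x)]$$
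is a product in $\mathbb R[G]$ that has the sum in (9) as a factor. It is therefore a multiple of $e_{\chi_d}$.

Let $h\in\bigcap_d\ker\chi_d$. Then $e_{\chi_d}[h]=e_{\chi_d}$, so
$$\sum_x\omega(x)U_d(x)\big(v_d(y(x))-v_d(y(x)h)\big)=0\qquad\text{for every }d.$$
Summing over $d$ gives $\sum_x\omega(x)\big(g(x,y(x))-g(x,y(x)h)\big)=0$. If $h\ne1$, every difference in this sum is positive, which is a contradiction. Hence $(\chi_1,\dots,\chi_D)$ embeds $G$ in $\{\pm1\}^D$. ∎
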